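# An inexact Newton method that reaches local minimizers of nondegenerate problems without inertia information

Claude

*Autonomous unpublished manuscript*

**Abstract** A matrix-free Newton method for equality constrained optimization does not know the inertia of the primal–dual matrix. We show that it can nevertheless reach a local minimizer in polynomially many iterations, with no eigenvalue computation and no random search directions. The method applies truncated conjugate gradients to a symmetric form of the primal–dual equations. Its only random inputs are the starting point and one scalar per iteration that shortens the steplength. We assume exact arithmetic, bounded derivatives up to order four, bounded multipliers and constraint values, uniformly full rank Jacobians, uniformly nondegenerate first-order points, and a sufficiently large penalty parameter. With high probability the method then begins to converge superlinearly to a strict local minimizer within $O(\Gamma^2\log(2N\Gamma))$ iterations, where $N$ is the number of primal and dual variables and $\Gamma$ bounds the decrease in the merit function. The problem class includes examples on which gradient descent needs exponentially many iterations. The proof rests on a volume estimate for Newton–Krylov iterations. This estimate also shows that, with the same randomization and forcing terms, a Newton–GMRES iteration converging to a regular zero almost surely produces every eigenvalue of the Jacobian as a limit point of its harmonic Ritz values.

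**Keywords** Constrained optimization · Nonconvex programming · Inexact Newton methods · Krylov subspace methods · Saddle points

**Mathematics Subject Classification** 49M15 · 65F10 · 65K05 · 90C26 · 90C30

## 1 Introduction

This paper concerns the second-order behavior of matrix-free methods for the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t. } c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^t$ are smooth, $0\le t<n$, and no convexity is assumed.

Byrd, Curtis, and Nocedal [3] showed that an inexact Newton method for (1.1) can converge globally to first-order points without knowing the inertia of the primal–dual matrix. The inertia, however, is what distinguishes a minimizer from a saddle point. Methods with second-order guarantees make up for it through factorizations, eigenvalue computations, or random directions. We ask whether such devices are needed, or whether the Krylov spaces built for the Newton steps already carry the information.

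We show that they do when the first-order points are nondegenerate. Our line search algorithm takes every step in the Krylov space of its Newton equations. It starts from a random point and shortens each steplength by a random scalar factor. Under the smoothness, rank, and nondegeneracy conditions of Assumption 1, with a sufficiently large penalty parameter and in exact arithmetic, it reaches the region of superlinear convergence of a strict local minimizer with high probability. The number of iterations is polynomial in the problem constants and logarithmic in the dimension (Theorem 5.1). We know of no earlier bound of this kind for a truncated Newton method without injected directions or an eigenvalue oracle, even for $t=0$.

In Sect. 2 we describe the approach and related work. The central estimate, which limits how often a Newton–Krylov iteration can converge while overlooking an eigenvalue, is proved in Sect. 3. The algorithm is stated in Sect. 4 and analyzed in Sect. 5. Section 6 separates it from gradient descent. In Sect. 7 we apply the estimate to GMRES and obtain a test for saddle points that needs no additional products. Section 8 contains final remarks.

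## 2 An outline of the approach

Let $z=(x,\lambda)\in\mathbb R^N$ with $N=n+t$, and let $\mathcal L(z)\triangleq f(x)+\lambda^Tc(x)$. With $g$ the gradient of $f$, $A$ the Jacobian of $c$, and $W\triangleq\nabla^2_{xx}\mathcal L$, we write

$$F\triangleq\nabla\mathcal L=\begin{bmatrix}g+A^T\lambda\\ c\end{bmatrix},\qquad K\triangleq F'=\begin{bmatrix}W&A^T\\ A&0\end{bmatrix}.$$

A *first-order point* is a zero of $F$, and it is *nondegenerate* if $K$ is nonsingular there. Let the columns of $Z$ be an orthonormal basis of the null space of $A$. A nondegenerate first-order point gives a strict local minimizer if the reduced Hessian $Z^TWZ$ is positive definite, which means that $K$ has exactly $n$ positive eigenvalues. Otherwise we call it a *saddle point*. The Newton iteration $Kd=-F$ is attracted to points of both kinds.

The inertia-free methods in [3,4,19] come with first-order guarantees. Second-order guarantees for (1.1) have been obtained from eigenvector steps [12], from a randomized eigenvalue oracle [13] (see also [17]), and from cubic subproblems [8]. For $t=0$, saddle avoidance is proved for a MINRES-based method in [21] under an additional hypothesis at the limit point. Gradient descent avoids strict saddle points from almost every start [14,15], but it can take exponential time to do so [10].

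The closest work is that of Dragomir, Jiang, Sun, and Boumal [9]. They treat $t=0$ under nondegeneracy conditions like ours and with less smoothness, and they start the conjugate gradient (CG) method from a fresh random vector in every iteration. Their bounds are smaller than ours, and are logarithmic in the dimension even when products are counted. Our question is what happens when no such vector is supplied. The component needed to leave a saddle point must then be inherited from the starting point, through Newton steps that contract superlinearly.

We work in the full primal–dual space and measure progress by the exact augmented Lagrangian of Di Pillo and Grippo [7],

$$\phi\triangleq\mathcal L+\tfrac12F^TDF,\qquad D\triangleq\begin{bmatrix}A^TA&0\\0&\pi I\end{bmatrix},\qquad \pi\ge1 .$$

Steps are computed from

$$Bd=-G,\qquad\text{where } B\triangleq K+KDK,\quad G\triangleq\nabla\phi. \tag{2.1}$$

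Since $G=(I+KD)F+O(\|F\|^2)$, this is the primal–dual system multiplied by $I+KD$, up to a second-order term; see Bertsekas [2, Chap. 4] for this connection. A product with $B$ costs two products with $K$ and one each with $A$ and $A^T$. If $t=0$, then $\phi=f$ and $B=\nabla^2f$.

The analysis balances two estimates. The points from which Newton steps lead within $\epsilon$ of a saddle point have volume at most a power of $\epsilon$. Random steplengths, in turn, limit how strongly the distribution of the iterates can concentrate. Each saddle point may multiply the number of digits involved by a polynomial factor, but superlinear convergence pays only the logarithm of that number.

*Notation.* Norms are Euclidean or induced by the Euclidean norm, except that $\|q\|$ is the sum of the moduli of the coefficients of a polynomial $q$. Subscripts denote outer iterations, and $\mathrm{vol}$ is Lebesgue measure. We fix $\theta\in(0,1)$. The letter $C$ denotes a constant bounded by a power of $M\ge2$ in Sect. 3, and by a power of $M\pi$ in Sect. 5, with an exponent that depends only on $\theta$. The letter $\Lambda$ denotes a constant bounded by $\exp(CN^2)$. Both may change between occurrences. Arithmetic is exact.

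## 3 Hidden eigenvalues

In this section $G$ is any continuously differentiable map into $\mathbb R^N$, and $J$ is a matrix function that need not be symmetric. We suppose that on the ball $\|z-z_*\|\le1/M$,

$$G(z_*)=0,\quad J_*\triangleq J(z_*)=G'(z_*),\quad \|J\|,\|J^{-1}\|\le M,\quad G'\text{ and }J\text{ are }M\text{-Lipschitz}. \tag{3.1}$$

For $G(z)\ne0$ we define a superlinear forcing tolerance [6] and a rounded residual norm,

$$\tau(z)\triangleq\min\{\tfrac12,\|G(z)\|^\theta\}\,\|G(z)\|,\qquad h(z)\triangleq\max\{2^{-i}:\ i=1,2,\dots,\ 2^{-i}\le\|G(z)\|\}. \tag{3.2}$$

**Newton–Krylov step.** Fix the solver to be GMRES [18] or, if $J$ is symmetric, CG. Apply it to $J(z)d=-G(z)$ starting from zero. Let $d$ be the first iterate, of index $j$ say, whose residual $r=G+Jd$ satisfies $\|r\|\le\tau$. For CG the step is defined only if all $j$ search directions have positive curvature. Given $\omega\in[0,1]$, set

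$$z^+=z+\alpha d,\qquad \alpha=1-\omega h(z).$$

The choice $\omega=0$ gives the usual inexact Newton step. We have $1\le j\le N$ and $r=p(J)G$, where the *residual polynomial* $p$ has degree at most $j$ and $p(0)=1$. Let $\mathcal K=\{q(J)G:\deg q<j\}$. For GMRES, $r\perp J\mathcal K$, and the roots of $p$ are called harmonic Ritz values. For CG, $r\perp\mathcal K$, and the roots of $p$ are the eigenvalues of the compression of $J$ to $\mathcal K$, which are positive [5, Chap. 5].

Write $G(z)=J_*(z-z_*)+Q(z)$, so that $\|Q'(z)\|\le M\|z-z_*\|$. Then

$$G(z^+)=r+R,\qquad R\triangleq(\alpha J_*-J(z))d+Q(z^+)-Q(z). \tag{3.3}$$

All steps in this section start in a ball about $z_*$ of sufficiently small radius $1/C$. There

$$\|G\|/(2M)\le\|z-z_*\|\le2M\|G\|,\qquad h\le\|G\|<2h,\qquad\tau=\|G\|^{1+\theta}. \tag{3.4}$$

Moreover $\|d\|\le2M\|G\|$ and $\|R\|\le Ch^2$, so that

$$\|G(z^+)\|\le2\|G(z)\|^{1+\theta}\le\|G(z)\|^{1+\theta/2},\qquad\|z^+-z_*\|\le\tfrac12\|z-z_*\|. \tag{3.5}$$

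A Krylov basis can be arbitrarily ill-conditioned. Our first result shows that the stopping rule controls this.

**Lemma 1** *Every polynomial $q$ of degree less than $j$ satisfies $\|q\|\le\Lambda\|q(J)G\|/\tau$. The roots of $p$ have modulus at least $1/(2M\sqrt N)$, and $\|p\|\le\Lambda$.*

*Proof* We first claim that

$$\|q(J)G\|\ge\tau/\sqrt N\quad\text{if }\deg q<j\text{ and }q(0)=1. \tag{3.6}$$

By taking real parts we may suppose that $q$ is real. For GMRES the claim follows from the minimal residual property and the choice of $j$. For CG, $q(J)G$ is an affine combination of the $j$ earlier residuals, which are orthogonal and have norms above $\tau$.

Now let $q(s)=a\prod_i(s-\zeta_i)$. If $|\zeta_i|\le1/(2M)$, the smallest singular value of $J-\zeta_iI$ is at least $1/(2M)$. Write each remaining factor as $-\zeta_i(1-s/\zeta_i)$ and apply (3.6). This gives

$$\|q(J)G\|\ge\frac{\tau}{\sqrt N}\,|a|\prod_i\max\Big\{|\zeta_i|,\frac1{2M}\Big\}\ge\frac{\tau\,\|q\|}{\sqrt N\,(2M+1)^N},$$

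because $\|q\|\le|a|\prod_i(1+|\zeta_i|)$.

Finally, let $p(s)=(1-s/\zeta)\hat p(s)$. Then $\tau\ge\|r\|\ge(1/(M|\zeta|)-1)\|\hat p(J)G\|$, and (3.6) yields $1/(M|\zeta|)\le1+\sqrt N$. Hence $\|p\|\le(1+2M\sqrt N)^N$. □

The step is a discontinuous function of $z$. It is, however, Lipschitz among points with the same values of $j$ and $h$, with a constant that stays bounded as $h\to0$.

**Lemma 2** *Consider steps from $z$ and $\tilde z$ with the same $\omega$, $j$, and $h$, and let $e=\|z-\tilde z\|$. Then*

$$\|d-\tilde d\|\le\Lambda e,\qquad\|z^+-\tilde z^+\|\le\Lambda e,\qquad\|p-\tilde p\|\le\Lambda e/h^{1+\theta}.$$

*Proof* Both $\tau$ and $\tilde\tau$ lie in $[h^{1+\theta},4h^{1+\theta}]$. For any polynomial $q$ of degree at most $N$, (3.1) gives

$$\|q(J)-q(\tilde J)\|\le\Lambda\|q\|e,\qquad\|q(J)G-q(\tilde J)\tilde G\|\le\Lambda\|q\|e. \tag{3.7}$$

Write $p(s)-\tilde p(s)=s\,q(s)$ with $\deg q<j$, and set $v=q(J)G$ and $\tilde v=q(\tilde J)\tilde G$. Applying (3.7) to $\tilde p$, we find

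$$\|Jv-(r-\tilde r)\|\le\Lambda e. \tag{3.8}$$

Let $(u,\tilde u)=(Jv,\tilde J\tilde v)$ for GMRES and $(u,\tilde u)=(v,\tilde v)$ for CG. Then $u^Tr=\tilde u^T\tilde r=0$. By (3.7) and Lemma 1,

$$|u^T(r-\tilde r)|=|(u-\tilde u)^T\tilde r|\le\Lambda\|q\|\,e\,\tilde\tau\le\Lambda e\|v\|.$$

With (3.8) this gives $u^TJv\le\Lambda e\|v\|$.

On the other hand, $u^TJv\ge\|v\|^2/\Lambda$. For GMRES this follows from (3.1), and for CG from the bound on the roots of $p$. Thus $\|v\|\le\Lambda e$. Lemma 1 now bounds $\|q\|=\|p-\tilde p\|$, and (3.8) gives $\|r-\tilde r\|\le\Lambda e$. The other claims follow from $d=J^{-1}(r-G)$. □

Let $\mu$ be an eigenvalue of $J_*$, let $y\in\mathbb C^N$ be a unit vector with $y^HJ_*=\mu y^H$, and set $\xi(z)\triangleq y^HG(z)$. This component obeys an almost linear recursion.

**Lemma 3** *We have $\xi(z^+)=p(\mu)\xi(z)+E$ with $|E|\le\Lambda h^2$. In the setting of Lemma 2, $|E-\tilde E|\le\Lambda h^{1-\theta}e$.*

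*Proof* By (3.3), $E=y^H[(p(J)-p(J_*))G+R]$, which gives the first bound. The difference between the two values of $(p(J)-p(J_*))G$ is

$$[(p-\tilde p)(J)-(p-\tilde p)(J_*)]G+[\tilde p(J)-\tilde p(\tilde J)]G+[\tilde p(\tilde J)-\tilde p(J_*)](G-\tilde G).$$

By Lemmas 1 and 2, these terms have norms at most $\Lambda h^{1-\theta}e$, $\Lambda he$, and $\Lambda he$. Similarly,

$$R-\tilde R=(\alpha J_*-J)(d-\tilde d)+(\tilde J-J)\tilde d+[Q(z^+)-Q(\tilde z^+)]-[Q(z)-Q(\tilde z)].$$

All four points lie within $Ch$ of $z_*$, so each of these terms has norm at most $\Lambda he$. □

We say that a step *hides $\mu$ at level $\kappa$* if $|p(\mu)|\ge\kappa$. A CG step hides every negative eigenvalue at level one, since the roots of $p$ are positive; this property of CG is also used in [9]. We can now show that few orbits converge while hiding an eigenvalue.

**Theorem 3.1** *Let (3.1) hold and let $\kappa\in(0,1]$. There are $\rho_*,\epsilon_*\ge\exp(-C(N+\log(1/\kappa))^2)$ with the following property. Fix an eigenvalue $\mu$ of $J_*$ and parameters $\omega_0,\omega_1,\ldots\in[0,1]$. Let $X(\epsilon)$ be the set of $z_0$ with $\|z_0-z_*\|\le\rho_*$ such that, for some $k\ge0$, the first $k$ Newton–Krylov steps are defined, each hides $\mu$ at level $\kappa$, and $\|G(z_k)\|\le\epsilon$. Then*

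$$\mathrm{vol}\,X(\epsilon)\le\epsilon^{1/3}\qquad\text{for }0<\epsilon\le\epsilon_*.$$

*Proof* Let $z_0\in X(\epsilon)$, and let $l\le k$ be the first index with $\|G_l\|\le\sqrt\epsilon$. With $\beta=\min\{\theta,1-\theta\}$ we claim that

$$|\xi_i|\le\Lambda\kappa^{-2}h_i^{1+\theta+\beta}\qquad\text{for }i<l. \tag{3.9}$$

Lemma 3 gives $\kappa|\xi_i|\le|\xi_{i+1}|+\Lambda h_i^2$. If $i+1=k$, then $|\xi_{i+1}|\le\epsilon<\|G_i\|^2\le4h_i^2$. If $i+1<k$, then Lemma 3 and (3.5) give

$$\kappa|\xi_{i+1}|\le\|G_{i+2}\|+\Lambda h_{i+1}^2\le\Lambda h_i^{(1+\theta)^2}.$$

In both cases (3.9) follows.

Call the list of pairs $(j_i,h_i)$, $i<l$, the *itinerary* of $z_0$, and let $w=\log_2(1/\epsilon)$. By (3.5), $l\le C\log w$. Each pair takes at most $Nw$ values, so there are at most $(Nw)^{C\log w}$ itineraries.

Choose a real unit vector $v$ with $|y^Hv|\ge1/\sqrt2$. Suppose that $z_0,\tilde z_0\in X(\epsilon)$ have the same itinerary and that $z_0-\tilde z_0=ev$ with $e\ge0$. Lemma 2 gives $\|z_i-\tilde z_i\|\le\Lambda^ie$ for $i\le l$. The differences $\Delta_i=\xi_i-\tilde\xi_i$ satisfy

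$$\Delta_{i+1}=p_i(\mu)\Delta_i+(p_i(\mu)-\tilde p_i(\mu))\,\tilde\xi_i+E_i-\tilde E_i .$$

By Lemmas 2 and 3 and (3.9),

$$\kappa|\Delta_i|\le|\Delta_{i+1}|+\kappa^{-2}\Lambda^{i+1}h_i^\beta e\qquad\text{for } i<l.$$

Since $|\Delta_l|\le2\sqrt\epsilon$, we obtain

$$|\Delta_0|\le2\kappa^{-l}\sqrt\epsilon+e\sum_{i<l}(\Lambda/\kappa)^{i+3}h_i^\beta .$$

From (3.4) and (3.5) we have $h_i\le(2M\rho_*)^{(1+\theta/2)^i}\le(2M\rho_*)^{\theta(i+3)/3}$. Choose $\rho_*\le1/(5M^2)$ so that

$$(\Lambda/\kappa)(2M\rho_*)^{\beta\theta/3}\le1/(4M),$$

which is compatible with the stated lower bound. The sum is then at most $1/(4M)$. Because $|\mu|\ge1/M$, we also have

$$|\Delta_0|\ge|\mu|e/\sqrt2-M\rho_*e\ge e/(2M).$$

Therefore $e\le8M\kappa^{-l}\sqrt\epsilon$.

It follows that every line parallel to $v$ meets the Borel set $X(\epsilon)$ in a set of length at most $8M(Nw/\kappa)^{C\log w}\,2^{-w/2}$. This is at most $2^{-w/3}$ once $w\ge C(N+\log(1/\kappa))^2$. The projection of $X(\epsilon)$ along $v$ has measure at most one, so Fubini's theorem completes the proof. □

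## 4 An inexact Newton method based on Krylov steps

We return to (1.1), with $G$ and $B$ as in (2.1) and $\tau$ and $h$ as in (3.2). The reduction in the quadratic model of $\phi$ is

$$\Delta m(d)\triangleq-G^Td-\tfrac12d^TBd.$$

The step computation is Steihaug's truncated CG method [20] with radius $\frac12$. If the boundary is reached, we add one gradient step on the model. This device is taken from [9] and guards against exits along directions of nearly zero curvature.

**Algorithm INK-step: Step computation.**

Set $d^0=0$, $r^0=G$, and $u^0=-G$. For $j=0,1,\dots$:

1. If $(u^j)^TBu^j>0$, set $a_j=\|r^j\|^2/(u^j)^TBu^j$.
2. *Boundary Test.* If $(u^j)^TBu^j\le0$ or $\|d^j+a_ju^j\|\ge\frac12$, choose $b>0$ so that $v=d^j+bu^j$ has norm $\frac12$, and set $r=G+Bv$. Return $d=v$ if $\|r\|\le\tau$, and otherwise return
$$d=v-\frac{\|r\|^2}{\max\{r^TBr,\,2\|r\|^3\}}\,r .$$
3. Set $d^{j+1}=d^j+a_ju^j$ and $r^{j+1}=r^j+a_jBu^j$.
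4. *Residual Test.* If $\|r^{j+1}\|\le\tau$, return $d=d^{j+1}$.
5. Set $u^{j+1}=-r^{j+1}+(\|r^{j+1}\|^2/\|r^j\|^2)u^j$.

The step satisfies $\|d\|\le1$ and costs at most $N+1$ products with $B$. The complete method is as follows.

**Algorithm INK: Inexact Newton with Krylov steps.**

Choose $\pi\ge1$ and draw $z_0$ uniformly from a ball of radius $\rho\le1$. For $k=0,1,\dots$, while $G_k\ne0$:

1. Compute $d_k$ by Algorithm INK-step.
2. Draw $\omega_k$ uniformly from $[0,1]$, independently of the past.
3. Let $\alpha_k$ be the first number $\alpha=2^{-i}(1-\omega_kh_k)$, $i=0,1,\dots$, that satisfies
$$\phi(z_k+\alpha d_k)\le\phi(z_k)-\tfrac12\Delta m_k(\alpha d_k). \tag{4.1}$$
4. Set $z_{k+1}=z_k+\alpha_kd_k$.

Neither source of randomness can simply be dropped. If $t=0$ and $f$ is even in one coordinate, then a start with that coordinate equal to zero keeps it at zero. For the steplength we adapt an example in [15]. Let the origin be a saddle point with $f(0)=0$, and let $f=\frac12\|x\|^2$ near an initial ball contained in $\{0<\|x\|<\frac12\}$. With $\omega_0=0$, the first step sends the whole ball to the origin.

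## 5 Global analysis

We analyze Algorithm INK under the following conditions.

**Assumption 1** The iterates of all runs lie in a closed set $S$, and there are $M\ge2$ and $\Gamma\ge1$ such that:

(a) The functions $f$ and $c$ are four times continuously differentiable. On the set $\Omega$ of points within distance 2 of $S$, the norms of $\lambda$, of $c$, and of the derivatives of $f$ and $c$ of orders one to four are at most $M$.

(b) On $S$, the $t$ singular values of $A$ are at least $1/M$.

(c) If $z\in S$ and $\|F(z)\|\le1/M$, then $K(z)$ is nonsingular and $\|K(z)^{-1}\|\le M$.

(d) In every run, $\phi(z_0)-\phi(z_k)\le\Gamma$ for all $k$.

Parts (a) and (b) follow [3], with two more derivatives. Part (c) is uniform nondegeneracy, in the spirit of [9].

We will need $\pi$ to exceed a threshold that depends on $M$, and the following standard setting shows that this is not circular. Suppose that $\{x:\|c(x)\|\le b_0\}$ is compact for some $b_0>0$, that $A$ has full row rank there, and that all first-order points are nondegenerate. Let the initial ball have a feasible center and radius $\rho\le\pi^{-1/2}$, so that $\phi(z_0)\le b_1$ with $b_1$ independent of $\pi$. The function $\phi^0\triangleq\phi-\frac\pi2\|c\|^2$ grows quadratically in $\lambda$ on that set, so $S=\{z:\|c\|\le b_0,\ \phi^0\le b_1\}$ is compact and independent of $\pi$. For large $\pi$, the set $S$ contains the initial ball, and every point within distance one of $S$ with $\|c\|>b_0$ has $\phi>b_1$. The iterates then remain in $S$, and Assumption 1 holds by compactness with $M$ and $\Gamma$ independent of $\pi$.

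We begin by relating (2.1) to the original problem. The following is a quantitative form of classical facts about $\phi$ [2,7].

**Lemma 4** *There is a threshold $\bar\pi$, bounded by a power of $M$, such that for $\pi\ge\bar\pi$ the following hold with some $L\ge2$ bounded by a power of $M\pi$.*

(a) *On $\Omega$, the functions $G$ and $B$ and their first two derivatives have norms at most $L$.*

(b) *On $S$, $\|F\|\le L\|G\|$ and $\|B-G'\|\le L\|G\|$.*

(c) *If $z\in S$ and $\|G(z)\|\le1/L$, there is a nondegenerate first-order point $z_*$ with $\|z-z_*\|\le L\|G(z)\|$. Condition (3.1) holds at $z_*$ with $J=B$ and with $L$ in place of $M$. The matrix $B(z_*)$ has as many negative eigenvalues as the reduced Hessian at $z_*$.*

*Proof* Part (a) follows from Assumption 1(a) and the product rule. In the rest of this proof $C$ is independent of $\pi$.

With $v=A\nabla_x\mathcal L$, the two blocks of $G$ are

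$$G_x=\nabla_x\mathcal L+\pi A^Tc+WA^Tv+\sum_iv^i\nabla^2c^i\,\nabla_x\mathcal L,\qquad G_\lambda=c+AA^Tv.$$

The second equation gives $\|v\|\le C(\|G\|+\|c\|)$. Multiplying the first by $A$ gives $\pi\|c\|\le C(\|G\|+\|v\|)$. For large $\pi$ these imply $\pi\|c\|+\|v\|\le C\|G\|$, and the first equation then yields $\|\nabla_x\mathcal L\|\le C\|G\|$. Every term of $G'-B$ contains a factor $F$, so (b) follows.

For (c), part (b), Assumption 1(c), and the Newton–Kantorovich theorem [16] provide a zero $z_*$ of $F$ with $\|z-z_*\|\le2M\|F(z)\|$ and $\|K(z_*)^{-1}\|\le2M$. At $z_*$ we have $G=0$ and $G'=B$, and the singular values of $A$ are at least $1/(2M)$. The leading block of $K^{-1}$ is $ZH^{-1}Z^T$, where $H=Z^TWZ$, so $\|H^{-1}\|\le2M$.

The quadratic form of $B(z_*)$ at a primal–dual vector $(d,\delta)$ is

$$d^TWd+2\delta^TAd+\|A(Wd+A^T\delta)\|^2+\pi\|Ad\|^2.$$

Define $(d,\delta)=Y(u,v,s)$ by

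$$d=Zu+\pi^{-1/2}A^T(AA^T)^{-1}v,\qquad\delta=(AA^T)^{-1}(s-AWd).$$

Then $Y$ is invertible, $\|Y\|\le C$, and

$$\|Y^TB(z_*)Y-\mathrm{diag}(H,I,I)\|\le C\pi^{-1/2}.$$

For large $\pi$ the right-hand side is at most $1/(4M)$. This proves the claim about negative eigenvalues and shows that $\|B(z_*)^{-1}\|\le C$. By (a), condition (3.1) holds after $L$ is enlarged. □

From now on $\pi\ge\bar\pi$. We use the standard facts that the CG residuals are orthogonal, the directions are conjugate, and $u^j=-\|r^j\|^2\sum_{i\le j}r^i/\|r^i\|^2$. For $i\le j$ they imply

$$G^Tu^j=-\|r^j\|^2,\qquad(u^i)^Tu^j\ge\|r^j\|^2,\qquad\|r^j\|\le\|u^j\|\le\sqrt N\,\|r^j\|^2/\tau. \tag{5.1}$$

Given $\gamma>0$, call an iteration *local* if $\|G\|\le\gamma$ and the step is returned by the Residual Test. Call an iterate *captured* if $\|G\|\le\gamma$ and $B$ is positive definite. The next result describes a single iteration.

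**Lemma 5** *There is $\gamma$ with $1/C\le\gamma\le1/L^2$ such that the following hold for an iteration from any $z\in S$ with any $\omega\in[0,1]$.*

(a) *The steplength is at least $1/C$.*

(b) *A local iteration is a Newton–Krylov step with $J=B$, and it satisfies (3.5).*

(c) *Every other iteration decreases $\phi$ by at least $1/C$.*

(d) *From a captured iterate on, all iterations are local, and the iterates converge to a first-order point with positive definite reduced Hessian.*

*Proof* The model decreases along the CG path. The first segment of this path and (5.1) show that its endpoint $v$ satisfies

$$2\Delta m(v)\ge\|G\|\min\{\|G\|/L,\tfrac12\},\qquad-G^Tv\ge\|G\|\min\{\|G\|/L,\tfrac12\}. \tag{5.2}$$

If the gradient step is taken, it adds at least $\frac12\|r\|\min\{\|r\|/L,\frac12\}$ to $\Delta m$. It does not increase $G^Td$: for $j\ge1$, orthogonality and conjugacy give $G^Tr=0$, and for $j=0$ we have $G^Tr=\|G\|^2-b\,G^TBG\ge0$. So (5.2) also holds with $d$ in place of $v$.

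For $\alpha\in(0,1]$ we have

$$\Delta m(\alpha d)=\alpha^2\Delta m(d)+\alpha(1-\alpha)|G^Td|. \tag{5.3}$$

By Taylor's theorem and Lemma 4, condition (4.1) holds whenever

$$L\alpha^2\|d\|^2(\|G\|+\alpha\|d\|)\le\tfrac12\Delta m(\alpha d). \tag{5.4}$$

Suppose that $\|G\|\le\gamma$, so that $\|B^{-1}\|\le L$ by Lemma 4(c). If the Residual Test returns the step, then $\|d\|\le2L\|G\|$. At the first trial steplength, which is at least $\frac12$, the left side of (5.4) is at most $C\|G\|^3$ and the right side is at least $\|G\|^2/(16L)$. This proves (b) for small $\gamma$.

If instead the Boundary Test returns the step, then $\|r\|\ge1/(2L)-\gamma\ge1/(4L)>\tau$ for small $\gamma$. Hence $\Delta m(d)\ge1/(32L^3)$. By (5.3), inequality (5.4) holds when $\gamma$ and $\alpha$ are at most $1/(128L^4)$. The steplength and the decrease in $\phi$ are therefore at least $1/C$.

Now fix $\gamma$ and suppose that $\|G\|>\gamma$. By (5.2), both $|G^Td|$ and $\Delta m(d)$ are at least $1/C$. The left side of (5.4) is at most $C\alpha^2$, so (5.3) again bounds the steplength and the decrease from below. This proves (a) and (c).

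At a captured iterate, $\Delta m(v)\ge0$ implies $\|v\|\le2L\|G\|<\frac12$. The Boundary Test cannot return the step, so the iteration is local. The matrix $B$ is nonsingular on the ball in (3.1) and thus has constant inertia there. Part (d) follows from (3.5) and Lemma 4(c). □

It remains to bound the number of consecutive local iterations near saddle points. For this we must control the distribution of the iterates. Algorithm INK-step returns its step by one of at most $4N$ formulas, determined by the index $j$ and the type of exit. We call these formulas *branches* and regard them as functions of $z$.

**Lemma 6** *Let $w\ge N$ be an integer, and let $z\in S$ with $\|G(z)\|\ge2^{-w}$. For some $\Theta=2^{CNw}$, the branch used at $z$ is twice continuously differentiable on the ball of radius $1/\Theta$ about $z$, and its first two derivatives there have norms at most $\Theta$.*

*Proof* The branch is obtained from $G$ and $B$ by $O(N)$ operations, each a sum, a bilinear product, a reciprocal, or a square root. At $z$ we have $\tau\ge2^{-2w}$, all residuals have norm at most $2L$, and (5.1) bounds the directions.

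Every residual or direction whose norm appears in a denominator has norm above $\tau$. In a completed CG step $a_j\|u^j\|<1$, so $(u^j)^TBu^j>\|r^j\|^2\|u^j\|>\tau^3$. The denominator in the gradient step is at least $2\tau^3$. The formula for $b$ involves the square root of

$$((d^j)^Tu^j)^2+\|u^j\|^2(\tfrac14-\|d^j\|^2).$$

This is at least $\tau^2/4$ for $j=0$. For $j\ge1$ it is at least $\tau^4/L^2$, by (5.1) and $a_0\ge1/L$.

Thus, for some $U=2^{Cw}$, all operands have norm at most $U$, and all arguments of reciprocals and square roots are at least $1/U$. Within distance $1/(2U)$ of its operands, each operation has first and second derivatives bounded by a fixed power of $U$. The result follows from Lemma 4(a), the chain rule, and induction over the operations. □

The next result is where the random steplength enters. It is a quantitative counterpart of the observation of Muşat and Boumal [15] that, for almost every steplength, preimages of null sets are null.

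**Lemma 7** *For all integers $w\ge N$ and $k\ge0$ and every Borel set $X$,*

$$\Pr\{z_k\in X\text{ and }\|G_i\|\ge2^{-w}\text{ for all }i<k\}\le k2^{-w}+2^{CN^3kw}(N/\rho)^N\,\mathrm{vol}\,X.$$

*Proof* Let $S_w=\{z\in S:\|G(z)\|\ge2^{-w}\}$. For $z\in S_w$, let $d'(z)$ be the derivative of the branch used at $z$. By Lemma 5(a), the steplength is $\alpha=2^{-i}(1-\omega h)$ with $2^{-i}\ge1/C$. Given $\upsilon\le\frac12$, call $(z,\omega)$ *exceptional* if $|1+\alpha\chi|\le\upsilon$ for some such $i$ and some eigenvalue $\chi$ of $d'(z)$.

This inequality forces $|\chi|\ge\frac12$. Since $h\ge2^{-w}$, for each $i$ and $\chi$ it confines $\omega$ to an interval of length $C2^w\upsilon$. With $\upsilon=2^{-Cw}$, the exceptional $\omega$ therefore have measure at most $2^{-w}$ for each $z$. At any other pair, $|\det(I+\alpha d'(z))|\ge\upsilon^N$. By Lemma 6, the smallest singular value of this matrix is then at least

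$$\sigma\triangleq\upsilon^N(1+\Theta)^{-N}\ge2^{-CN^2w}.$$

Fix $\omega$. On $S_w$ the iteration applies one of at most $CNw$ maps $\psi(z)=z+\alpha d(z)$, where $d$ is a branch and $\alpha$ is a constant. Divide $\mathbb R^N$ into congruent cubes of diameter $\sigma/(2\Theta)$. If a cube contains a nonexceptional point at which $\psi$ is used, then Lemma 6 shows that

$$\|\psi(z)-\psi(\tilde z)\|\ge\tfrac\sigma2\|z-\tilde z\|$$

throughout the cube. The points of the cube that the iteration sends into $X$ by $\psi$ thus have volume at most $(2/\sigma)^N$ times the volume of the part of $X$ within distance one of the cube. Each point of $X$ is that close to at most $(8\sqrt N\Theta/\sigma)^N$ cubes. Summing over cubes and maps, we find

$$\mathrm{vol}\{z\in S_w:(z,\omega)\text{ is not exceptional and }z^+\in X\}\le2^{CN^3w}\,\mathrm{vol}\,X. \tag{5.5}$$

The density of $z_0$ is at most $(N/\rho)^N$. Restrict the law of $z_k$ to the event that, for all $i<k$, we have $z_i\in S_w$ and $(z_i,\omega_i)$ is not exceptional. Integrating (5.5) over $\omega$ and using induction, we see that this measure has density at most $2^{CN^3kw}(N/\rho)^N$. The probability of an exceptional pair in the first $k$ iterations is at most $k2^{-w}$. □

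We are now ready for the main result. A run that stops is regarded as remaining at its last iterate.

**Theorem 5.1** *Let Assumption 1 hold, let $\pi\ge\bar\pi$, and let $\eta\in(0,1)$. With probability at least $1-\eta$, there are an index*

$$k\le C\,\Gamma^2\Big(\log(2N\Gamma)+\log\log\frac8{\eta\rho}\Big)$$

*and a first-order point $z_*$ with positive definite reduced Hessian such that the iterates of Algorithm INK satisfy*

$$\|z_{k+i}-z_*\|\le C\,2^{-(1+\theta/2)^i}\qquad\text{for all }i\ge0.$$

*The convergence has Q-order at least $1+\theta$. For fixed $\theta$, the constant $C$ is polynomial in $M$ and $\pi$ and is independent of $N$, $\Gamma$, $\eta$, and $\rho$.*

*Proof* Let $\ell=\log(2N\Gamma)+\log\log(8/(\eta\rho))$, so that $\ell\ge1$. Let $T=\lceil C_3\Gamma^2\ell\rceil$, where $C_3\ge1$ is chosen last. By Lemma 5(d), (3.4), and (3.5), it suffices to show that one of $z_0,\dots,z_T$ is captured with probability at least $1-\eta$.

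Say that an iterate belongs to *stage* $i$ if exactly $i$ iterations that are not local precede it. By Lemma 5(c), all stages are numbered below some integer $\nu\le C\Gamma$. Consecutive iterates of a stage are linked by Newton–Krylov steps.

Consider the saddle points given by Lemma 4(c) that lie within distance $T+2$ of the center of the initial ball. By (3.4) they are $1/C$ apart, so there are at most $(CT)^N$ of them. At each one, $B$ has a negative eigenvalue, which every CG step hides at level one. Let $X_k(\epsilon)$ be the union over these points of the sets in Theorem 3.1, for that eigenvalue, for $\kappa=1$, and for the parameters $\omega_k,\omega_{k+1},\dots$. Then

$$\mathrm{vol}\,X_k(\epsilon)\le(CT)^N\epsilon^{1/3}\qquad\text{for }\epsilon\le\epsilon_*.$$

The set $X_k(\epsilon)$ is independent of $z_0,\dots,z_k$.

Define the integers

$$w_0=\Big\lceil C_1N^2+\log_2\frac{\nu(T+1)^2}{\eta\rho}\Big\rceil,\qquad w_{i+1}=C_2N^3Tw_i,$$

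where $C_1\ge1$ is so large that $2^{-w_0}\le\min\{\gamma,\rho_*/L,\epsilon_*\}$. For $i<\nu$ and $k\le T$, let $\mathcal E_{i,k}$ be the event that

$$z_k\in X_k(2^{-w_{i+1}})\quad\text{and}\quad\|G_l\|\ge2^{-w_i}\text{ for all }l<k.$$

We condition on $\omega_k,\omega_{k+1},\dots$ and apply Lemma 7 to obtain

$$\Pr(\mathcal E_{i,k})\le T2^{-w_i}+2^{CN^3Tw_i}(CNT/\rho)^N\,2^{-w_{i+1}/3}.$$

Since $CNT/\rho\le2^{Cw_0}$, this is at most $(T+1)2^{-w_0}$ for a sufficiently large integer $C_2$ that does not depend on $T$. The union of all the events $\mathcal E_{i,k}$ therefore has probability at most $\eta$.

Suppose that none of these events occurs and that none of $z_0,\dots,z_T$ is captured. We claim that each of these iterates satisfies

$$\|G\|\ge2^{-w_{i+1}},\quad\text{where } i \text{ is its stage}. \tag{5.6}$$

Otherwise, let $z_l$ be the first iterate that violates (5.6), let $i$ be its stage, and let $z_k$ be the first iterate of that stage with $\|G_k\|<2^{-w_i}$. All iterates before $z_k$ have $\|G\|\ge2^{-w_i}$. Since $z_k$ is not captured, it lies within $\rho_*$ of one of the saddle points above. The steps from $z_k$ to $z_l$, if any, are Newton–Krylov steps. Hence $\mathcal E_{i,k}$ occurs, which is a contradiction.

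By (5.6), the run does not stop at any of $z_0,\dots,z_T$. By (5.6) and (3.5), each stage contains at most $C\log w_\nu$ of these iterates. Thus

$$T\le C\nu\log w_\nu=C\nu\big(\nu\log(C_2N^3T)+\log w_0\big)\le C\Gamma^2(\ell+\log T),$$

with $C$ independent of $C_3$. As $\log T\le\log(2C_3)+3\ell$, we conclude that $C_3\le C(4+\log(2C_3))$. This is false when $C_3$ is a sufficiently large power of $M\pi$, and the proof is complete. □

## 6 An example

A random start and random steplengths do not by themselves give a polynomial bound. We show this with a smooth variant of the construction of Du et al. [10].

Let $t=0$. Let $\psi$ be an even $C^\infty$ function, nondecreasing on $[0,\infty)$, that equals $0$ on $[0,\frac13]$ and $1$ on $[\frac23,\infty)$. With subscripts on $x$ denoting coordinates in this section, set

$$f(x)=\sum_{i=1}^n\Big(\tfrac14x_i^4+\tfrac12a_i(x)x_i^2\Big),\qquad a_i(x)=1-2\prod_{l<i}\psi(x_l).$$

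**Proposition 6.1** *Let the starting point be uniform in the ball $\|x\|\le\frac16$. For fixed $\eta$ and $\theta$, the iteration bound of Theorem 5.1 for this function is polynomial in $n$. From every such start, gradient descent with any steplengths in $(0,\frac12]$ needs at least $2^n-1$ iterations to come within distance $\frac14$ of a local minimizer.*

*Proof* We have $f\ge\frac12\|x\|^2-n$, and the initial ball lies in $S=\{f\le1\}$. Hence Assumption 1(a) and (d) hold with constants polynomial in $n$.

Suppose that $\|\nabla f(x)\|\le\frac1{10}$, and let $i$ be the first index with $|x_i|<\frac23$, if there is one. Then $a_i=-1$ and $\mathrm{sign}(x_i)\,\partial_if\le-\frac59|x_i|$, so $|x_i|<\frac13$. The Hessian is therefore diagonal. Its entries are $3x_l^2-1\ge\frac13$ for $l<i$, then $3x_i^2-1\le-\frac23$, and $3x_l^2+1$ for $l>i$. If there is no such $i$, all entries are of the first kind. Thus Assumption 1(c) holds, which proves the first claim. We also see that every local minimizer has $|x_n|\ge\frac23$.

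For gradient descent, let $s_i$ be the sum of the steplengths taken until $|x_i|$ first exceeds $\frac13$, and let $s_0=0$. Before that time, a step of length $\alpha$ multiplies $x_i$ by $1-\alpha(x_i^2+a_i)\in[0,e^\alpha]$. For $i>1$ this factor is at most $e^{-\alpha}$ as long as $|x_{i-1}|\le\frac13$. Hence $s_i\ge2s_{i-1}+\log2$, and so $s_n\ge(2^n-1)\log2$. The number of steps is at least $2s_n$. □

## 7 Recovering the spectrum from GMRES

Theorem 3.1 requires neither symmetry nor a particular globalization, so it also applies to methods that use GMRES, as the implementation in [3] does. In this section $G:\mathbb R^N\to\mathbb R^N$ has a locally Lipschitz derivative, and $J$ is locally Lipschitz and equals $G'$ at the zeros of $G$. Consider any iteration

$$z_{k+1}=z_k+2^{-i_k}\big(1-\omega_kh(z_k)\big)\,d_k(z_k). \tag{7.1}$$

Here $z_0$ has a density, the $\omega_k$ are uniform on $[0,1]$, and all of these are independent. The integer $i_k\ge0$ and the map $d_k$ may be selected in any way, provided that $d_k$ comes from a fixed countable family of locally Lipschitz maps defined on open sets. This covers backtracking, truncated GMRES steps, and Hessian shifts from a countable set.

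**Theorem 7.1** *The following holds with probability one. If the iterates (7.1) converge to a zero $z_*$ of $G$ with $G'(z_*)$ nonsingular, and all but finitely many steps are Newton–Krylov steps with GMRES, then every eigenvalue of $G'(z_*)$ is the limit, along a subsequence of iterations, of harmonic Ritz values.*

*Proof* A locally Lipschitz map $d$ is differentiable almost everywhere. At each point of differentiability, $\det(I+\alpha d')$ is a polynomial in $\alpha$ that equals one at zero. By Fubini's theorem, for almost every $\alpha$ the map $z\mapsto z+\alpha d(z)$ has a nonzero Jacobian determinant almost everywhere. By the area formula [11], its preimages of null sets are then null. Consequently, for every fixed finite sequence of choices of $i_k$, $h$, and $d_k$, the resulting point has an absolutely continuous law where it is defined.

Fix a regular zero $z_*$, an eigenvalue $\mu$ of $G'(z_*)$, a rational $\kappa\in(0,1]$, and an index $k$. Condition (3.1) holds for some $M$. By Theorem 3.1, the set $\bigcap_{\epsilon>0}X(\epsilon)$ formed with $\omega_k,\omega_{k+1},\dots$ is null, and it is independent of $z_0,\omega_0,\dots,\omega_{k-1}$. Regular zeros are isolated, so all the choices involved are countable. With probability one, therefore, no $z_k$ belongs to any of its corresponding sets.

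If $z_k\to z_*$ as in the statement and $\liminf|p_k(\mu)|>0$, then $z_k$ would belong to such a set for large $k$. Hence $p_k(\mu)\to0$ along a subsequence. Since $p_k(\mu)$ is a product of at most $N$ factors $1-\mu/\zeta$, some root $\zeta$ tends to $\mu$ along that subsequence. □

To obtain a test for saddle points, we use the nonsymmetric form of the primal–dual equations [1]. For $\pi\ge0$, and $f$ and $c$ with locally Lipschitz second derivatives, let

$$G=\begin{bmatrix}g+A^T(\lambda+\pi c)\\-c\end{bmatrix},\qquad J=\begin{bmatrix}W+\pi A^TA&A^T\\-A&0\end{bmatrix}.$$

The systems $Jd=-G$ and $Kd=-F$ are equivalent. Let $H_k=V_k^TJ_kV_k$ be the Hessenberg matrix that GMRES has already formed, where the columns of $V_k$ are its orthonormal basis of $\mathcal K$.

**Corollary 7.2** *With probability one, the following hold for a run as in Theorem 7.1. If $z_*$ is a saddle point, then $H_k+H_k^T$ has a negative eigenvalue for infinitely many $k$. If $W+\pi A^TA$ is positive definite at $z_*$, as it is at a nondegenerate minimizer for large $\pi$, then this happens for only finitely many $k$.*

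*Proof* The symmetric part of $J$ is $\mathrm{diag}(W+\pi A^TA,0)$, which proves the second claim.

At a saddle point, the matrix $W+(\pi+1/s)A^TA+sI$ has a negative eigenvalue for small $s>0$ and is positive definite for large $s$. So it has a null vector $u$ for some $s>0$. Then $(u,Au/s)$ is an eigenvector of $J_*$ with eigenvalue $-s$. By Theorem 7.1, infinitely many $p_k$ have a root $\zeta$ with negative real part.

Factoring out this root gives $r=v-J_kv/\zeta$, with $v\ne0$ in the complexification of $\mathcal K$. Since $r\perp J_kv$, we have $(J_kv)^Hv=\|J_kv\|^2/\zeta$. Taking real parts yields $v^H(J_k+J_k^T)v<0$. □

## 8 Final remarks

Under Assumption 1 and with a sufficiently large penalty parameter, a full-space inexact Newton method reaches a strict local minimizer in polynomially many iterations with high probability, using only the Krylov spaces of its own Newton equations. The reason is that few orbits can converge superlinearly while their residual polynomials avoid an eigenvalue of the Jacobian.

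The results have limits. The proof allows residual norms that are doubly exponentially small in $\Gamma$, so it gives no bound in finite precision. Our bound on the number of products is $N+1$ times the iteration bound, whereas injected random vectors give a logarithmic dependence on $N$ [9]. The penalty parameter is fixed in advance, and the results of Sect. 7 are asymptotic. We do not treat degenerate saddle points, constant forcing terms, or $\theta=1$, and we do not know whether the factor $\Gamma^2$ is necessary.

## References

1. Benzi, M., Golub, G.H., Liesen, J.: Numerical solution of saddle point problems. Acta Numer. **14**, 1–137 (2005)
2. Bertsekas, D.P.: Constrained Optimization and Lagrange Multiplier Methods. Academic Press, New York (1982)
3. Byrd, R.H., Curtis, F.E., Nocedal, J.: An inexact Newton method for nonconvex equality constrained optimization. Math. Program. **122**, 273–299 (2010)
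4. Chiang, N.-Y., Zavala, V.M.: An inertia-free filter line-search algorithm for large-scale nonlinear programming. Comput. Optim. Appl. **64**, 327–354 (2016)
5. Conn, A.R., Gould, N.I.M., Toint, Ph.L.: Trust-Region Methods. SIAM, Philadelphia (2000)
6. Dembo, R.S., Eisenstat, S.C., Steihaug, T.: Inexact Newton methods. SIAM J. Numer. Anal. **19**, 400–408 (1982)
7. Di Pillo, G., Grippo, L.: A new class of augmented Lagrangians in nonlinear programming. SIAM J. Control Optim. **17**, 618–628 (1979)
8. Dimou, N., O'Neill, M.J.: A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization. arXiv:2604.02747 (2026)
9. Dragomir, R.-A., Jiang, X., Sun, B., Boumal, N.: A practical randomized trust-region method to escape saddle points in high dimension. arXiv:2603.15494 (2026)
10. Du, S.S., Jin, C., Lee, J.D., Jordan, M.I., Póczos, B., Singh, A.: Gradient descent can take exponential time to escape saddle points. In: Advances in Neural Information Processing Systems 30 (2017)
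11. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton (1992)
12. Goyens, F., Eftekhari, A., Boumal, N.: Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian. arXiv:2204.01448 (2022)
13. He, C., Lu, Z., Pong, T.K.: A Newton-CG based augmented Lagrangian method for finding a second-order stationary point of nonconvex equality constrained optimization with complexity guarantees. arXiv:2301.03139 (2023)
14. Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I., Recht, B.: First-order methods almost always avoid strict saddle points. Math. Program. **176**, 311–337 (2019)
15. Muşat, A.-A., Boumal, N.: Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804 (2025)
16. Ortega, J.M., Rheinboldt, W.C.: Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York (1970)
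17. Royer, C.W., O'Neill, M., Wright, S.J.: A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. Math. Program. **180**, 451–488 (2020)
18. Saad, Y., Schultz, M.H.: GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems. SIAM J. Sci. Stat. Comput. **7**, 856–869 (1986)
19. Smee, O., Roosta, F.: Primal-dual inexact Newton-MR for nonconvex optimization with equality constraints. arXiv:2609.09683 (2026)
20. Steihaug, T.: The conjugate gradient method and trust regions in large scale optimization. SIAM J. Numer. Anal. **20**, 626–637 (1983)
21. Zeng, H., Liu, Y., Ouyang, W., Milzarek, A.: A MINRES-based linesearch algorithm for nonconvex optimization with non-positive curvature detection. arXiv:2601.01575 (2026)
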